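\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumitem,lmodern}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exc}{\mathrm{Exc}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Cost of Sharing a Regularizer in Early-Stopped Gradient Flows}
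\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shared prior learning, several reconstruction tasks are solved by gradient flows with a common regularizer but individual data fidelity terms and stopping times.
For denoising, we determine how closely such models can approach the Bayes risk in the worst case.
The relevant resource is the product~$\Lambda$ of the time horizon and a common Lipschitz constant of the gradients of the regularizer and the data fidelity terms.
For any two distinct Gaussian noise levels, we exhibit a log-concave image distribution for which either task alone can be solved with excess risk $O(e^{-2\Lambda})$, whereas every shared regularizer leaves an excess risk of at least $c/\Lambda$.
This holds for all nonnegative data fidelity terms that vanish at the observation.
For images with at least three pixels, the bound is sharp up to logarithms.
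Given finitely many Lipschitz estimators and observations with bounded densities and exponential tails, we construct one smooth regularizer whose flow reproduces all estimators, at different stopping times, with mean squared error $O((\log\Lambda)^C/\Lambda)$.
This rate is impossible for one or two pixels.
All constants depend on the dimension and on the tasks.
\end{abstract}

\section{Introduction}
We study the recovery of a random \emph{ground truth image} $y\in\R^n$ from one of the \emph{observations}
\begin{equation}
z_k=y+\zeta_k,\qquad k=1,\ldots,K,
\label{eq:model}
\end{equation}
where the noise~$\zeta_k$ is independent of~$y$.
Each noise distribution defines a \emph{task}.
The smallest mean squared error in task~$k$, called the Bayes risk, is attained by the posterior mean $F_k(z)=\E(y\mid z_k=z)$.

Variational methods split the reconstruction into a data fidelity term, which describes the degradation, and a regularizer, which describes the images.
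This suggests using one regularizer for all tasks.
Pinetz, Kobler, Pock and Effland~\cite{PKPE} turned this idea into a training method called \emph{shared prior learning}.
For denoising, their reconstruction is the state at time~$T_k$ of the gradient flow
\begin{equation}
\dot x_k(t,z)=-\nabla_1\cD_k(x_k(t,z),z)-\nabla\cR(x_k(t,z)),\qquad x_k(0,z)=z.
\label{eq:flow}
\end{equation}
The data fidelity term~$\cD_k$ and the stopping time~$T_k$ are learned for each task, while~$\cR$ is common to all tasks.
Their motivating experiment uses two Gaussian noise levels.
They prove the existence of optimal parameters in a compact set and the consistency of time discretizations.
These results do not say how good the optimal model is, or how much is gained by enlarging the parameter set.

In this paper, we answer these questions in the worst case, without restricting the architecture of~$\cR$.
Multiplying the energy by a constant only rescales time.
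We therefore measure the size of a model by its \emph{budget} $\Lambda=L\max_kT_k$, where $L$ is a Lipschitz constant of $\nabla\cR$ and of all $\nabla_1\cD_k(\cdot,z)$.
Our analysis has three parts:
\begin{enumerate}
\item
\emph{Sharing turns an exponential rate into a polynomial one.}
For every~$n$ and any two distinct Gaussian noise levels, there is a log-concave image distribution for which separate regularizers achieve the excess risk $O(e^{-2\Lambda})$, while any shared regularizer has excess risk at least $c/\Lambda$ (Theorem~\ref{thm:lower}).
The data fidelity terms need only be nonnegative and vanish at the observation.
\item
\emph{Sharing costs no more than this, up to logarithms.}
Let $n\geq3$, let the posterior means be Lipschitz, and let the observations have bounded densities and exponential tails.
Then a single regularizer achieves the excess risk $O((\log\Lambda)^C/\Lambda)$, and only the stopping time has to depend on the task (Theorem~\ref{thm:upper}).
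\item
\emph{Three dimensions are necessary.}
For $n=2$, the lower bound rises to $c/\sqrt\Lambda$, and for $n=1$ to a positive constant.
\end{enumerate}
The lower bound rests on the fact that the regularizer decreases from the observation to the reconstruction in every task.
We show that two Gaussian posterior means, applied in a suitable random order, can preserve a bounded probability density.
No function decreases on average under such dynamics, so the decrease has to be paid for by reconstruction errors.
The upper bound makes this payment as small as possible.
Each observation falls into a nearby well of the regularizer and is then carried to a deeper well near its target.
Deep wells are sparse, which makes the delivery less accurate, but few observations need them.

The lower bound applies to every architecture and every training loss, in particular to those of~\cite{PKPE}.
The regularizer in the upper bound is a general smooth function, and we make no claim that a given network represents it or that training finds it.
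Both bounds concern fixed tasks in a fixed dimension.

\medskip

Section~\ref{sec:control} defines the model class and its optimal value.
The lower bound is proved in Section~\ref{sec:lower}, and the matching construction is given in Section~\ref{sec:upper}.

\subsection{Related Work}
Gribonval~\cite{Gr11} showed that a Gaussian posterior mean minimizes a penalized least squares functional whose penalty depends on the noise level; see~\cite{GrNi21} for other noise models.
Nguyen et al.~\cite{NBU18} observed that a learned convex regularizer can perform well across noise levels, whereas a recent version of the total deep variation is explicitly conditioned on the noise level~\cite{HKKN26}.
The result closest to ours is due to Liu~\cite{Liu26}.
For a compactly supported image distribution that is not a point mass, the global minimizers of $|x-z|^2/(2\sigma_k^2)+\cR(x)$ at two distinct noise levels have a total excess risk bounded below by a positive constant independent of~$\cR$.
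That argument uses a resolvent identity and the monotonicity of proximal maps, neither of which is available for~\eqref{eq:flow}.
Theorem~\ref{thm:upper} shows that for $n\geq3$ early stopping removes this barrier for all these distributions, and Theorem~\ref{thm:lower} identifies the obstruction that remains.
A benefit of early stopping was observed experimentally by Effland et al.~\cite{EKKP19}.

\medskip

Flows of time-dependent vector fields are universal approximators in~$L^p$ in dimension at least two~\cite{LLS23,RZ23}.
A single autonomous flow can interpolate finite data sets but is not universal in the uniform norm~\cite{LLZ26,RK25}.
We are not aware of published matching bounds for autonomous \emph{gradient} flows without additional variables or an output layer.
Our construction borrows the idea of compressing small cells and steering them coordinate by coordinate from~\cite{RZ23}, and that of storing a cell in one scalar code from~\cite{PYLS21}.
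The new difficulty is that the energy must decrease along every route.

\medskip

That recurrence obstructs strict Lyapunov functions is a classical principle~\cite{Co78}.
To make it quantitative, we use a covering property familiar from blenders~\cite{BD96}, a controllability Gramian as in Bass's stabilization method~\cite{Ar75}, and the argument of Lasota and Yorke~\cite{LY73}.
We prove the versions that we need.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the operator norm, and $\mathbb{B}(x,r)$ for an open ball.
The standard basis vectors are $e_1,e_2,\ldots$, and $\mathbf{1}=(1,\ldots,1)^\top$.
The gradient in the first argument is~$\nabla_1$.
Sets are \emph{$h$-separated} if their mutual distances are at least~$h$.
The positive constants $c$ and~$C$ may change from line to line and never depend on the budget.

\section{Optimal control problem for a shared regularizer}\label{sec:control}
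In this section, we fix the class of models and the quantity to be estimated.
Images and noise are assumed to have finite second moments.

\begin{definition}\label{def:model}
A \emph{shared model with budget~$\Lambda$} consists of a function $\cR:\R^n\to\R$, Borel functions $\cD_k:\R^n\times\R^n\to[0,\infty)$ with $\cD_k(z,z)=0$, and stopping times $T_k\geq0$, such that for some $L>0$
\begin{enumerate}[label=(\roman*)]
\item $\cR$ and all $\cD_k(\cdot,z)$ are differentiable with $L$-Lipschitz gradients,
\item $LT_k\leq\Lambda$ for $k=1,\ldots,K$.
\end{enumerate}
\end{definition}
Neither convexity nor a pixelwise structure is required.
The denoising models of~\cite{PKPE} have compactly supported $C^3$ energies with nonnegative data fidelity terms that vanish on the diagonal, so they belong to this class.

By the orthogonality property of conditional expectations, the mean squared error of a reconstruction exceeds the Bayes risk by its mean squared distance from the posterior mean.
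The \emph{optimal excess risk} is therefore
\begin{equation}
\Exc(\Lambda)\coloneqq\inf\left\{\sum_{k=1}^K\E\,|x_k(T_k,z_k)-F_k(z_k)|^2:\text{shared models with budget }\Lambda\right\}.
\label{eq:excess}
\end{equation}
Dividing $\cR$ and~$\cD_k$ by~$L$ and multiplying~$T_k$ by~$L$ does not change the reconstructions.
Hence we may take $L=1$ whenever convenient.

\section{Lower bound for the excess risk}\label{sec:lower}
In this section, we consider two tasks with Gaussian noise $\zeta_k\sim\mathcal{N}(0,\sigma_k^2\Id)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\geq1$ and $0<\sigma_1<\sigma_2$.
There are an image distribution with independent pixels and a smooth log-concave density, and constants $c,C>0$, such that the following holds for all $\Lambda\geq1$.
\begin{enumerate}[label=(\alph*)]
\item Each task alone admits a model with budget~$\Lambda$, a squared $\ell^2$-data term, and excess risk at most $Ce^{-2\Lambda}$.
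\item For both tasks together,
\[
\Exc(\Lambda)\geq c\,\Lambda^{-\min\{1,(n-1)/2\}}.
\]
\item If the flows of a shared model are replaced by $S\geq1$ explicit Euler steps of size $T_k/S\leq1/(4L)$, then the total excess risk is at least $c/S$.
\end{enumerate}
\end{theorem}
The proof follows three lemmas.
Throughout this section, $L=1$.

\subsection{Energy dissipation}
Fix a task and an observation~$z$, and set $\cE=\cD_k(\cdot,z)+\cR$.
Then $\nabla\cE$ is $2$-Lipschitz.
Since $z$ minimizes $\cD_k(\cdot,z)$, we have
\begin{equation}
\cR\leq\cE,\qquad\cE(z)=\cR(z),\qquad\nabla\cE(z)=\nabla\cR(z).
\label{eq:touch}
\end{equation}
The gradient flow satisfies
\begin{equation}
-\frac{\mathrm{d}}{\mathrm{d}t}\cE(x(t))\geq\frac13\max\{|\dot x(t)|,|\nabla\cE(x(t))|\}\,|\dot x(t)|\qquad\text{for a.e. }t.
\label{eq:descent}
\end{equation}
The same is true for the affine interpolation of the explicit Euler scheme with step size at most~$\frac14$, because $|\nabla\cE(x(t))+\dot x(t)|\leq\frac12|\dot x(t)|$ on every step.
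The first lemma transfers the decrease of the regularizer from the terminal state to an arbitrary target.

\begin{lemma}\label{lem:dissipation}
Let $Y\subset\R^n$ be compact and $b>0$.
There are $c,C>0$, depending only on $Y$ and~$b$, with the following property.
Let $z,v\in Y$ with $|v-z|\geq b$, and let $\Lambda\geq1$.
If $p$ is the endpoint of a piecewise $C^1$ path that starts at~$z$, satisfies~\eqref{eq:descent}, and has duration at most~$\Lambda$, then
\[
\cR(v)-\cR(z)\leq(1+|\nabla\cR(0)|)\left(C|v-p|^2-\frac{c}{\Lambda}\right).
\]
\end{lemma}
\begin{proof}
Set $G=1+|\nabla\cR(0)|$, $\varrho=|v-p|$ and $\Delta=\cE(z)-\cE(p)$.
Assume first that $\varrho\leq b/12$.
Then the path has length at least $b/2$, so~\eqref{eq:descent} and the Cauchy--Schwarz inequality give $\Delta\geq b^2/(12\Lambda)$.
By~\eqref{eq:touch}, $|\nabla\cE|\geq G-C_1$ on $\mathbb{B}(z,b/2)$, where $C_1>0$ depends only on $Y$ and~$b$.
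Thus we also have $\Delta\geq b(G-C_1)/6$.
Using the first estimate if $G\leq2C_1$ and the second otherwise, we obtain $\Delta\geq2cG/\Lambda$.

On the final arc of length $6\varrho\leq b/2$, we have $|\nabla\cE|\geq|\nabla\cE(p)|-12\varrho$.
Hence $\Delta\geq2\varrho(|\nabla\cE(p)|-12\varrho)$, and
\[
\cR(v)\leq\cE(v)\leq\cE(p)+|\nabla\cE(p)|\varrho+\varrho^2\leq\cR(z)-\frac\Delta2+13\varrho^2.
\]
This proves the claim in the first case.
If $\varrho>b/12$, we use $\cR(v)-\cR(z)\leq C_2G$ and choose $C\geq144(C_2+c)/b^2$.
\end{proof}

\subsection{Recurrence of posterior means}
Next, we construct two posterior means that are contractions, but whose images of a certain ellipsoid together cover it.

\begin{lemma}\label{lem:prior}
For sufficiently small $\gamma>0$, the density proportional to
\begin{equation}
\prod_{i=1}^n\exp\left(-\tfrac12\gamma\,i\,y_i^2\right)(1+\gamma^3\sin y_i)
\label{eq:prior}
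\end{equation}
is log-concave, and its posterior means are smooth gradient fields with $\frac12\Id\preceq DF_k\preceq\beta\,\Id$ for some $\beta<1$.
Moreover, there is a closed ellipsoid~$X$ with nonempty interior that contains no fixed point of $F_1$ or~$F_2$ and satisfies
\begin{equation}
X\subset F_1(\interior X)\cup F_2(\interior X).
\label{eq:cover}
\end{equation}
\end{lemma}
\begin{proof}
The logarithm of the $i$th factor has second derivative $-\gamma i+O(\gamma^3)<0$.
Fix $i$ and~$k$, and set $a=(1+\gamma i\sigma_k^2)^{-1}$.
Completing the square shows that the $i$th pixel of~$z_k$ has a density proportional to
\[
t\mapsto e^{-\gamma iat^2/2}\left(1+\gamma^3e^{-a\sigma_k^2/2}\sin(at)\right).
\]
Tweedie's formula~\cite{Ef11} states that $F_k(z)=z+\sigma_k^2\nabla\log p_k(z)$, where $p_k$ is the density of~$z_k$.
Thus $F_k$ acts on the $i$th pixel by
\begin{equation}
t\mapsto at+\gamma^3\sigma_k^2\,\frac{ae^{-a\sigma_k^2/2}\cos(at)}{1+\gamma^3e^{-a\sigma_k^2/2}\sin(at)}.
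\label{eq:mean}
\end{equation}
The derivative is $a+O(\gamma^3)$, uniformly in~$t$, which gives the bounds on~$DF_k$.
In particular, $F_k$ is a diffeomorphism of~$\R^n$ with a $2$-Lipschitz inverse.

Let $H=\diag(1,\ldots,n)$, $c_k=e^{-\sigma_k^2/2}$, $v=\frac12(c_1-c_2)\mathbf{1}\neq0$, $\theta_1=1$ and $\theta_2=-1$.
We introduce the coordinate~$w$ by
\[
z=\gamma^2\left(w+\tfrac12(c_1+c_2)H^{-1}\mathbf{1}\right)
\]
and denote by~$G_k$ the map~$F_k$ in this coordinate.
Expanding~\eqref{eq:mean} and using the Lipschitz bound for the inverse yields
\begin{equation}
G_k^{\pm1}(w)=w\mp\gamma\sigma_k^2(Hw-\theta_kv)+O(\gamma^2),
\label{eq:expansion}
\end{equation}
uniformly on bounded sets.

The Gramian
\[
P=\int_0^\infty e^{-t(H+\Id)}vv^\top e^{-t(H+\Id)}\dx t
\]
is positive definite, since the functions $e^{-t(i+1)}$ are linearly independent and no entry of~$v$ vanishes.
It satisfies $HP+PH=vv^\top-2P$.
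For $V(w)=\langle P^{-1}w,w\rangle$ and $m(w)=\langle P^{-1}w,v\rangle$, this means $2\langle P^{-1}w,Hw\rangle=m(w)^2-2V(w)$.
Hence
\[
V(G_k^{-1}(w))=V(w)+\gamma\sigma_k^2\left(m(w)^2-2\theta_km(w)-2V(w)\right)+O(\gamma^2).
\]
Choose $\varrho>0$, independent of~$\gamma$, such that $|m(w)|\leq2$ and $|Hw|\leq|v|/2$ on $X=\{V\leq\varrho\}$.
Given $w\in X$, select~$k$ with $\theta_km(w)\geq0$.
For small~$\gamma$,
\[
V(G_k^{-1}(w))\leq(1-2\gamma\sigma_k^2)\varrho+O(\gamma^2)<\varrho,
\]
which proves~\eqref{eq:cover}.
Finally, \eqref{eq:expansion} gives $|G_k(w)-w|\geq\gamma\sigma_k^2|v|/2-O(\gamma^2)>0$ on~$X$ for both~$k$.
\end{proof}

\begin{lemma}\label{lem:stationary}
In the setting of Lemma~\ref{lem:prior}, there are continuous functions $f_1,f_2\geq0$, supported in~$X$, with $\int(f_1+f_2)\dx z=1$ and
\begin{equation}
\sum_{k=1}^2\int\left(g(F_k(z))-g(z)\right)f_k(z)\dx z=0\qquad\text{for all continuous }g:\R^n\to\R.
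\label{eq:stationary}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:cover}, there are nonnegative $\pi_k\in C_c^\infty(F_k(\interior X))$ with $\pi_1+\pi_2=1$ on~$X$.
For~$f$ supported in~$X$, define
\[
\cL_kf=\det(DF_k)\,(\pi_kf)\circ F_k,\qquad\cL=\cL_1+\cL_2.
\]
The operator~$\cL$ maps smooth probability densities supported in~$X$ to densities of the same kind.
In $D^r\cL_kf$, the only term containing $r$~derivatives of~$f$ has norm at most $\beta^r\det(DF_k)\,(\pi_k\Vert D^rf\Vert)\circ F_k$.
A change of variables therefore gives
\[
\Vert D^r\cL f\Vert_{L^1}\leq\beta^r\Vert D^rf\Vert_{L^1}+C_r\sum_{i<r}\Vert D^if\Vert_{L^1},\qquad r\geq1.
\]
Fix a smooth probability density~$f_0$ supported in~$X$.
By induction on~$r$, the iterates $\cL^jf_0$ are bounded in every $W^{r,1}$.
For $r=n+1$, this implies a bound in~$C^1$.
By the Arzel\`a--Ascoli theorem, a subsequence of the averages $\frac1N\sum_{j<N}\cL^jf_0$ converges uniformly to a probability density~$f$, and $\cL f=f$.
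Set $f_k=\cL_kf$.
Then $f_1+f_2=f$ and $\sum_k\int(g\circ F_k)f_k=\sum_k\int g\pi_kf=\int gf$.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the distribution~\eqref{eq:prior}.
The densities of $z_1$ and~$z_2$ are continuous and positive, hence bounded below on compact sets.

\paragraph{Separate regularizers}
We use the representation of~\cite{Gr11}.
Write $F_k=\nabla\varphi$, let $\varphi^\ast$ be the convex conjugate, and set $\cR(x)=\varphi^\ast(x)-\frac12|x|^2$ and $\cD_k(x,z)=\frac12|x-z|^2$.
Then $0\preceq\nabla^2\cR\preceq\Id$.
The energy is $1$-strongly convex with gradient $F_k^{-1}(x)-z$.
Thus $|x_k(\Lambda,z)-F_k(z)|\leq e^{-\Lambda}|z-F_k(z)|$, which proves~(a).

\paragraph{Shared regularizer}
By Lemma~\ref{lem:prior}, $|F_k(z)-z|\geq b>0$ on~$X$ for both~$k$.
We apply Lemma~\ref{lem:dissipation} with $v=F_k(z)$ and integrate against~$f_k$.
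By~\eqref{eq:stationary} with $g=\cR$, the left-hand sides add up to zero, so
\[
\frac{c}{\Lambda}\leq C\sum_{k=1}^2\int|x_k(T_k,z)-F_k(z)|^2f_k(z)\dx z\leq C'\sum_{k=1}^2\E\,|x_k(T_k,z_k)-F_k(z_k)|^2.
\]
This holds for every~$n$ and proves~(b) for $n\geq3$.
The interpolated Euler scheme satisfies~\eqref{eq:descent} and has duration at most~$S$, so the same argument with $\Lambda=S$ proves~(c).

\paragraph{Low dimensions}
It remains to show $\Exc(\Lambda)\geq c\Lambda^{-(n-1)/2}$.
The maps $F_1$ and~$F_2$ have no common fixed point~$a$, since otherwise~\eqref{eq:cover} would imply $\max_X|z-a|\leq\beta\max_X|z-a|$.
Let $a_1$ be the fixed point of the contraction $F_2\circ F_1$.
Then $a_2=F_1(a_1)$ differs from~$a_1$.
Set
\[
r=\tfrac18|a_1-a_2|,\qquad\eta=\tfrac13(1-\beta)r,\qquad\delta=\eta/\sqrt\Lambda,\qquad U_k=\mathbb{B}(a_k,r).
\]
Call $z\in U_k$ \emph{good} if $|x_k(T_k,z)-F_k(z)|<\eta$, and \emph{bad} otherwise.
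It suffices to show that the bad points have volume at least $c\delta^{n-1}$.
This is clear if there are no good points.

Otherwise, choose a good point $z\in U_k$ such that $\cR(z)$ exceeds the infimum of~$\cR$ over all good points of $U_1\cup U_2$ by less than $r^2/(2\Lambda)$.
Its terminal state~$p$ lies in $\mathbb{B}(a_{3-k},r-2\eta)$.
Let $q$ be a point of its trajectory with $|q-p|\leq\eta$.
Then $\mathbb{B}(q,\delta)\subset U_{3-k}$ and $|q-z|\geq r$.
The energy identity for the flow, \eqref{eq:touch} and the Cauchy--Schwarz inequality give $\cR(q)\leq\cR(z)-r^2/\Lambda$.
For $|w|<\delta$, we conclude that
\[
\min\{\cR(q+w),\cR(q-w)\}\leq\cR(q)+\frac{\delta^2}{2}\leq\cR(z)-\frac{r^2}{2\Lambda}.
\]
By the choice of~$z$, at least half of $\mathbb{B}(q,\delta)$ is bad.
The trajectory contains points at the distances $0,2\delta,4\delta,\ldots$ from~$p$, up to~$\eta$.
They give at least $\eta/(2\delta)$ disjoint balls of this type, which completes the proof.
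\end{proof}

\section{Construction of nearly optimal regularizers}\label{sec:upper}
In this section, we show that the rate $1/\Lambda$ is attained up to logarithms as soon as $n\geq3$.
The target maps need not be posterior means, gradient fields, or injective.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\geq3$, and let $F_1,\ldots,F_K:\R^n\to\R^n$ be Lipschitz.
Assume that each~$z_k$ has a bounded density and that $\E\,e^{a|z_k|}<\infty$ for some $a>0$.
Then there is $C>0$ such that for every $\Lambda\geq2$ some shared model with budget~$\Lambda$ satisfies
\[
\sum_{k=1}^K\E\,|x_k(T_k,z_k)-F_k(z_k)|^2\leq C\,\frac{(\log\Lambda)^C}{\Lambda}.
\]
One can take $\cR\in C_c^\infty(\R^n)$ and $\cD_k(x,z)=\frac\xi2|x-z|^2$ for all~$k$, with any sufficiently small $\xi\geq0$.
\end{theorem}
Before giving the proof, we record two consequences.

\begin{corollary}\label{cor:sharp}
Let $n\geq3$.
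For every compactly supported image distribution and finitely many tasks with i.i.d.~Gaussian or Laplace noise, $\Exc(\Lambda)\leq C(\log\Lambda)^C/\Lambda$ for $\Lambda\geq2$.
For the tasks of Theorem~\ref{thm:lower},
\[
\frac{c}{\Lambda}\leq\Exc(\Lambda)\leq C\,\frac{(\log\Lambda)^C}{\Lambda}\qquad\text{for }\Lambda\geq2.
\]
\end{corollary}
\begin{proof}
In all cases, the observations have bounded densities and exponential moments.
If $p$ is the noise density, then the posterior mean is locally Lipschitz, and its Jacobian is almost everywhere the posterior covariance of $y$ and $\nabla\log p(z-y)$.
For bounded~$y$, this covariance is bounded in both noise models.
For~\eqref{eq:prior}, the Lipschitz property is part of Lemma~\ref{lem:prior}.
\end{proof}

\begin{remark}
In~\cite{PKPE}, the second task is trained without ground truth by a patch-based Wasserstein loss, whose expectation depends only on the law of the reconstruction.
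Assume that $n\geq3$, that the observations are as in Theorem~\ref{thm:upper}, and that $z_2$ and~$-z_2$ have the same law.
Let $F_1,F_2$ be the reconstruction maps of any denoising model from~\cite{PKPE}, which are Lipschitz.
The pair $F_1,F_2(-\,\cdot)$ has the same training cost, and both losses are Lipschitz in the reconstructed image.
Hence Theorem~\ref{thm:upper} yields a shared model whose cost is larger by at most $C(\log\Lambda)^C/\sqrt\Lambda$, but which approximately reconstructs from the \emph{negative} of its second observation.
Among general smooth regularizers with a large budget, sharing alone therefore does not rule out such solutions.
\end{remark}

For the proof, we write $x=(u,s)\in\R^d\times\R$ with $d=n-1\geq2$.
We use potentials of the form $-s+V(u,s)$, so that~$s$ serves as a clock and the coordinates of~$u$ store information.
The accuracy is $\eps=2^{-J}$ for a large integer~$J$.
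The notation $a\lesssim b$ means $a\leq CJ^Cb$ with~$C$ independent of~$J$.

\subsection{Overwriting coordinates}
Our first building block overwrites one group of coordinates by a prescribed function of the others.
Its Hessian grows only logarithmically with the required resolution, and its cost does not depend on the number of values of this function.

\begin{lemma}\label{lem:assign}
Let $h>0$ be sufficiently small, $M=\log(1/h)$ and $1\leq B_1\leq1/h$.
There are $\lambda\in[4,CB_1^2(\log M)^2]$ and $CM$-Lipschitz functions $\tau_{\mathrm{in}},\tau_{\mathrm{out}}:[0,2B_1]\to[-\frac12,\frac12]$ with the following property.

Let $u=(w,p)$ be an orthogonal splitting of~$\R^d$.
Let $P_1,\ldots,P_N$ be $h$-separated sets of values of~$p$, and let $f_1,\ldots,f_N$ be values of~$w$ with $|f_a|\leq B_1$.
Then there is a smooth~$V$ that vanishes for $s\notin[1,2\lambda-1]$ and satisfies $\Vert\nabla^2V\Vert\leq CM$ for $|w|\leq B_1+2$, such that for every gradient flow trajectory of $-s+V$ starting at $s=0$ with $|w|=\varrho\leq B_1$ and $p\in P_a$:
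\begin{enumerate}[label=(\alph*)]
\item $p$ is constant, $|w|\leq B_1+1$, and $|V|+|\nabla V|\leq C$ along the trajectory,
\item it reaches $s=2\lambda$ with $|w-f_a|\leq h$, at time $2\lambda+\tau_{\mathrm{in}}(\varrho)+\tau_{\mathrm{out}}(|f_a|)+O(h)$.
\end{enumerate}
The constants depend only on~$d$.
\end{lemma}
\begin{proof}
We first contract~$w$ to a very small multiple of~$f_a$ and then magnify it.

\paragraph{Contraction}
Fix a smooth nondecreasing~$\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$.
Let $\lambda=C_1B_1^2(\log M)^2$ with a large constant~$C_1$.
For $A\in\{9M,100M\}$, put $m=\lceil\log A\rceil+3$ and $\alpha_A(s)=A\chi(s/\lambda)^m$.
We omit the index~$A$ for the moment.
Since $A^{1/m}\leq e$,
\begin{equation}
|\alpha^{(i)}|\leq C(m/\lambda)^iA\chi^{m-i}\leq C(m/\lambda)^i(1+\alpha),\qquad i=1,2,3.
\label{eq:ramp}
\end{equation}
The gradient flow of $-s+\frac12\alpha'(s)|w|^2$ satisfies
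\begin{equation}
\dot s=1-\tfrac12\alpha''|w|^2,\qquad\frac{\mathrm{d}w}{\mathrm{d}s}=-\frac{\alpha'w}{1-\frac12\alpha''|w|^2}.
\label{eq:contraction}
\end{equation}
Start at $s=0$ with $|w(0)|\leq2B_1$.
As long as $|\alpha''||w|^2\leq1$, we have $|w|\leq2B_1e^{-2\alpha/3}$, and~\eqref{eq:ramp} gives
\[
|\alpha''||w|^2\leq C(m/\lambda)^2B_1^2\leq\frac{1}{2\lambda}
\]
if $C_1$ is large enough.
By continuity, both estimates hold on all of $[0,\lambda]$.
The transit time $\int_0^\lambda\dot s^{-1}\dx s$ thus equals $\lambda+\tau_A(|w(0)|)$ with $|\tau_A|\leq\frac12$.

The quantity $v=\frac12|w|^2$ solves $\mathrm{d}v/\mathrm{d}s=-2\alpha'v/(1-\alpha''v)$.
The right-hand side is nonincreasing in~$v$, so differences of solutions do not grow.
Hence the Lipschitz constant of~$\tau_A$ is at most $8B_1\int_0^\lambda|\alpha''|\dx s\leq CA$.
Furthermore, the Jacobian of the right-hand side of the equation for~$w$ has norm at most $6\alpha'$ along trajectories.
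Consequently, $\Psi_A:w(0)\mapsto w(\lambda)$ is a radial diffeomorphism from the ball of radius $2B_1$ onto a ball, and its inverse is $e^{6A}$-Lipschitz.

\paragraph{Magnification}
For $s\in[\lambda,2\lambda]$, set $V=-\frac12\alpha_{9M}'(2\lambda-s)|w|^2$.
The resulting trajectories are those of~\eqref{eq:contraction}, reflected in~$s$ and reversed in time.
Let $g_a=\Psi_{9M}(f_a)$, so that $|g_a|\leq B_1h^6\leq h^5$.
As $\Psi_{9M}^{-1}$ is $h^{-54}$-Lipschitz and $|f_a|\leq B_1$, the range of~$\Psi_{9M}$ contains the $h^{54}$-neighborhood of~$g_a$.
A trajectory that enters within $h^{56}$ of~$g_a$ therefore leaves within~$h^2$ of~$f_a$, after time $\lambda+\tau_{9M}(|f_a|)+O(h)$.

\paragraph{Selection of the target}
Take the function of~$p$ that equals~$g_a$ on the open $h/2$-neighborhood of~$P_a$ and vanishes elsewhere, and mollify it at scale $h/4$.
The result~$g$ equals~$g_a$ near~$P_a$, and $\Vert g\Vert_{C^2}\leq Ch^3$.
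For $s\in[0,\lambda]$, set
\[
V=\tfrac12\alpha_{100M}'(s)|w-g(p)|^2.
\]
If $p\in P_a$, then $p$ stays constant and $w-g_a$ follows~\eqref{eq:contraction}.
It ends with norm at most $2B_1h^{200/3}\leq h^{56}$, after time $\lambda+\tau_{100M}(\varrho)+O(h)$.
This proves~(b) with $\tau_{\mathrm{in}}=\tau_{100M}$ and $\tau_{\mathrm{out}}=\tau_{9M}$.

The bounds in~(a) follow from the monotonicity of~$|w|$ in~\eqref{eq:contraction}, its decay like $e^{-2\alpha/3}$, and~\eqref{eq:ramp}.
The Hessian bound follows from~\eqref{eq:ramp}, $\alpha\leq100M$ and $mB_1^2/\lambda\leq C$.
\end{proof}

\subsection{A hierarchy of wells}
Let $B=O(J)$ be a positive integer and $\cC=\eps\Z^d\cap[-B,B]^d$.
The \emph{cell} of a lattice point $o\in\cC$ is $o+(-\frac\eps2,\frac\eps2)^d$.
Its \emph{level}~$j(o)$ is the largest $j\leq J$ with $o\in2^j\eps\Z^d$.
For $0\leq j\leq J$, two facts are immediate:
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
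\item\label{L1} the cells of level at least~$j$ have total volume $\lesssim2^{-jd}$,
\item\label{L2} every point of $[-B+2,B-2]^d$ is within $\sqrt d\,2^j\eps$ of a lattice point of level exactly~$j$.
\end{enumerate}
We place one well in each cell, with a depth proportional to its level.

\begin{lemma}\label{lem:wells}
Let $0<\ell\lesssim1$.
There are a number~$\delta$ with $\eps\lesssim\delta\leq\eps/100$, points $q_o\in\mathbb{B}(o,\eps/100)$, called wells, and a smooth $W:\R^d\to\R$ with $\Vert\nabla^iW\Vert\lesssim\eps^{-i}$ for $i=0,1,2$, such that:
\begin{enumerate}[label=(\alph*)]
\item In each of the first two coordinates, distinct wells differ by at least $\delta/\#\cC$, and wells of distinct levels differ by at least~$\delta$.
\item $W(u)=\frac{1}{2\eps}|u-q_o|^2-j(o)\ell$ on $\mathbb{B}(q_o,\eps/32)$.
\item For all initial values in $[-B,B]^d$ outside a set of volume $\lesssim\eps^2$, the gradient flow of~$W$ stays in one cell, with center~$o$, say, and for $t\geq1$
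\[
\eps^Ce^{-t/\eps}\leq|u_2(t)-(q_o)_2|\leq|u(t)-q_o|\leq\eps^{-C}e^{-t/\eps}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\iota:\cC\to\{1,\ldots,\#\cC\}$ be a bijection and let $c_0>0$ be a small constant.
Property~(a) holds for
\[
\delta=\frac{c_0\eps}{2J+2},\qquad q_o=o+\delta\left(2j(o)+\frac{\iota(o)}{\#\cC}\right)(e_1+e_2).
\]
Choose a smooth, even, $1$-periodic~$\psi$ with $\psi(t)=t^2/2$ for $|t|\leq\frac14$, $\psi'>0$ on $(0,\frac12)$ and $\psi''(\frac12)<0$.
Let $\phi$ be smooth and nonincreasing, with $\phi=1$ on $[0,\frac18]$ and $\phi=0$ on $[\frac14,\infty)$.
Define
\begin{align*}
W_0(u)&=\eps\sum_{i=1}^d\psi\left(\frac{u_i}{\eps}\right)+\sum_{o\in\cC}\phi\left(\frac{|u-o|}{\eps}\right)\frac{|u-q_o|^2-|u-o|^2}{2\eps},\\
W(u)&=W_0(u)-\sum_{o\in\cC}j(o)\,\ell\,\phi\left(\frac{4|u-q_o|}{\eps}\right).
\end{align*}
Then $W_0=\frac1{2\eps}|u-q_o|^2$ on $\mathbb{B}(o,\eps/8)$ and $\Vert\nabla^2W_0\Vert\leq C/\eps$.
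Property~(b) and the bounds on~$W$ follow.

We first prove~(c) for~$W_0$.
Discard the points within~$\eps^3$ of a cell boundary.
Outside the balls $\mathbb{B}(o,\eps/4)$, the coordinates evolve independently and move away from the cell boundary at an exponential rate of order $1/\eps$.
Thus each remaining point reaches the ball of its cell in time $O(\eps J)$.
The second sum in~$W_0$ has gradient $O(c_0)$, so for small~$c_0$ the distance $|u-o|$ decreases with speed at least $1/32$ while it lies in $[\eps/16,\eps/4]$.
Afterwards, $u-q_o$ decays exactly like $e^{-t/\eps}$.
Hence all remaining trajectories lie in their ball $\mathbb{B}(q_o,\eps/32)$ at a common time $t_0=O(\eps J)$.

The flow map at time~$t_0$ has Jacobian determinant at least $e^{-Ct_0/\eps}\geq\eps^{C'}$.
Discarding a further set of volume $\lesssim\eps^2$, we may therefore assume $|u_2(t_0)-(q_o)_2|\geq\eps^{C'+3}$.
This proves~(c) for~$W_0$.
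The flow of~$W$ follows the same curves.
It is merely faster in the annulus $\eps/32\leq|u-q_o|\leq\eps/16$, where it gains at most the time $\eps\log2$.
Thus~(c) also holds for~$W$.
\end{proof}

\subsection{Proof of the upper bound}
The trajectories will circulate along a closed track of length~$\ell$ and lose the energy~$\ell$ in every lap.
A trajectory that starts in a cell of level~$j$ returns after $k$~laps in a well of level $j+k$, close to its $k$th target.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first take $\xi=0$.
Choose a cube $Q\subset\R^n$, centered at the origin and of side length $O(J)$, such that $\E\bigl((1+|z_k|^2)\mathbb{I}_{\{z_k\notin Q\}}\bigr)\leq\eps^2$ for all~$k$.
Choose an integer $B=O(J)$ such that $Q$ and all $F_k(Q)$ lie in $[-B+2,B-2]^n$.
Set
\[
B_1=d(B+1),\qquad r=e^{-(2B+4)/\eps},\qquad h=r^3.
\]
For these parameters, Lemma~\ref{lem:assign} has $M\lesssim1/\eps$ and $\lambda\lesssim1$.
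We call a quantity \emph{negligible} if it is $O(e^{-1/(2\eps)})$.

\paragraph{The track}
Fix a smooth closed convex curve in the $(x_1,x_n)$-plane that contains a segment of the $x_n$-axis around the origin, with outer normal~$e_1$ there.
We dilate it by a large factor $\lesssim1$.
Let $\Gamma$ be the arc length parametrization of the dilated curve, $\ell\lesssim1$ its length, $\nu$ its outer normal, and $\kappa\geq0$ its curvature.
Define
\[
\Phi(u,s)=\Gamma(s)+u_1\nu(s)+\sum_{i=2}^du_ie_i.
\]
For a suitable dilation factor, $\Phi$ is the identity for $|s|\leq B+4+4\lambda$ and embeds $\{|u|\leq2B_1+2\}\times\R/\ell\Z$.
Moreover, $\kappa|u_1|\leq\frac12$ on this set, and $\Phi$ and its local inverses have uniformly bounded first and second derivatives.
In these coordinates, the Euclidean gradient flow of $\widetilde\cR=-s+V(u,s)$ is
\begin{equation}
\dot u=-\nabla_uV,\qquad\dot s=\frac{1-\partial_sV}{(1+\kappa u_1)^2}.
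\label{eq:track}
\end{equation}
We first work with $s\in\R$ and pass to~$\R^n$ at the end.
On lap~$j$, we use the local coordinate $s'=s-j\ell$.
The straight part of each lap contains four consecutive zones:
\[
\begin{array}{ll}
\text{zone II:}&s'\in[-B-2-4\lambda,\,-B-2-2\lambda],\\
\text{zone III:}&s'\in[-B-2-2\lambda,\,-B-2],\\
\text{well zone:}&s'\in[-B-2,\,B+2],\\
\text{zone I:}&s'\in[B+2,\,B+2+2\lambda].
\end{array}
\]
Outside these zones, $V=0$.
A trajectory leaving the well zone passes through zone~I, the curved part, and zones II and~III of the next lap.

\paragraph{The well zone}
Let $W$ be given by Lemma~\ref{lem:wells}.
Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to~$1$ on $[-B-1,B+1]$, supported in $(-B-2,B+2)$, and with uniformly bounded first and second derivatives.
On lap~$j$, set
\begin{equation}
V(u,s)=
\begin{cases}
W(u)+j\ell&\text{if }|s'|<B+1,\\
\frac{1}{2\eps}\eta(s')|u-q_o|^2&\text{if }|s'|\leq B+2,\ |u-q_o|<\frac{\eps}{32}\text{ and }j(o)=j.
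\end{cases}
\label{eq:wellzone}
\end{equation}
The two formulas agree on their overlap by Lemma~\ref{lem:wells}(b).
We will not need~$V$ elsewhere in this zone.
For $|s'|<B+1$, we have $\dot s=1$ and
\begin{equation}
\widetilde\cR=-s'+W(u)\qquad\text{on every lap.}
\label{eq:same}
\end{equation}
If a trajectory is within $e^{-1/\eps}$ of a well~$q_o$ of the level of its lap, then $\dot s-1$ is negligible.
Across an interval of~$s'$, the vector $u-q_o$ is then multiplied by $\exp(-\eps^{-1}\int\eta)$, up to a negligible relative error.

\paragraph{Packets}
An initial value $z\in Q$ whose first $d$ coordinates lie in the cell of~$o$ is placed on lap~$j(o)$.
We write $\pi(z)$ for its last coordinate.
We discard the exceptional set of Lemma~\ref{lem:wells}(c) and the cells with $j(o)>J-K$.
By~\ref{L1} and $d\geq2$, the discarded volume is $\lesssim\eps^2$.

The remaining trajectories reach $s'=B$ at a time $t\geq2$.
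From then on, they are within $e^{-1/\eps}$ of their well until they leave the zone.
Let $\varrho(z)$ be the value of $|u_2-(q_o)_2|$ at the exit $s'=B+2$.
Since $s'=B+1$ is reached at time $B+1-\pi(z)\leq2B$, Lemma~\ref{lem:wells}(c) yields
\begin{equation}
\varrho(z)\geq r,\qquad\log\varrho(z)=\frac1\eps\left(\pi(z)-\int_0^{B+2}\eta\dx s\right)+O(J).
\label{eq:code}
\end{equation}
Thus the single number~$u_2$ records both the cell and, approximately, the last coordinate of~$z$.

For $\vartheta\in[0,1)$, discard all~$z$ for which $\log\varrho(z)+\vartheta$ has fractional part less than~$\eps^2$.
By Fubini's theorem, we can choose~$\vartheta$ such that this removes a volume $\lesssim\eps^2$.
Let $Q'$ be the set of retained points.
A \emph{packet} consists of all points of~$Q'$ with the same cell and the same integer part of $\log\varrho+\vartheta$.
By~\eqref{eq:code}, there are $N\lesssim\eps^{-n}$ packets, each of diameter $O(\eps J)$.
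The exit values of~$u_2$ for distinct packets of one cell are $r\eps^2$-separated.

For each packet $a\in\{1,\ldots,N\}$, choose a point $y^{a,0}$ in it, and set $y^{a,k}=F_k(y^{a,0})$ for $k=1,\ldots,K$.
If the packet starts on lap~$j$, then~\ref{L2} provides a well~$q^{a,k}$ of level $j+k$ within $C2^{j}\eps$ of the first $d$ coordinates of~$y^{a,k}$.
We will arrange that the packet enters the well zone of lap $j+k$ within~$2h$ of
\begin{equation}
u^{a,k}=q^{a,k}+\frac{ar}{2N}(e_1+e_2).
\label{eq:target}
\end{equation}
The small offset preserves the identity of the packet.

\paragraph{Routing}
We proceed by induction over the laps.
Assume that all packets returning on the current lap enter its well zone as prescribed in~\eqref{eq:target}.
This is vacuous on lap~$0$.
Let $\omega=\exp(-\eps^{-1}\int_\R\eta)\in[r,1]$.
For large~$J$, a returning packet leaves the well zone with
\[
\left|u_2-(q^{a,k})_2-\frac{\omega ar}{2N}\right|\leq\frac{\omega r}{8N}.
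\]
Within one well, the exit values of~$u_2$ for returning packets are therefore $r^2/(4N)$-separated and have offsets at most $2r/3$.
Packets that start on this lap have offsets at least~$r$.
Distinct wells are separated by Lemma~\ref{lem:wells}(a).
Altogether, the sets of exit values of~$u_2$ for all packets on this lap are $h$-separated.

We now apply Lemma~\ref{lem:assign} three times, simultaneously to all packets that have a further target~$u^{a,k}$.
\begin{itemize}
\item In zone~I, we take $p=u_2$ and overwrite the other coordinates by $\theta e_1$, where $\theta=\theta^{a,k}\in[-B,B]$ is chosen below.
\item In zone~II, we again take $p=u_2$, which has not changed, and overwrite the other coordinates by those of~$u^{a,k}$.
\item In zone~III, we take $w=u_2$ and overwrite it by $(u^{a,k})_2$.
The first coordinates of the points~\eqref{eq:target} on one lap differ by at least~$3h$, so the sets of values of~$p$ are $h$-separated.
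\end{itemize}
This completes the induction.
Along all retained trajectories, $|u|\leq2B_1+1$.

\paragraph{Timing}
Consider a trajectory of packet~$a$ that starts on lap~$j$, and let $t^k$ be the time at which it reaches $s'=B+1$ on lap $j+k$.
On the curved part, $u_1=\theta+O(h)$.
By~\eqref{eq:track} and Lemma~\ref{lem:assign}(b),
\[
t^k-t^{k-1}=\ell+\Delta^{a,k}(\theta)+O(\eps),
\]
where
\[
\Delta^{a,k}(\theta)=\int_0^\ell\left((1+\kappa\theta)^2-1\right)\dx s+\tau_{\mathrm{out}}(|\theta|)+\tau_{\mathrm{in}}(|\theta|)+b^{a,k}.
\]
The number $b^{a,k}\in[-2,2]$ collects the other four values of $\tau_{\mathrm{in}}$ and~$\tau_{\mathrm{out}}$.
Their arguments are coordinates of wells up to negligible errors, and $M$ times a negligible error is $O(\eps)$.
Hence $b^{a,k}$ can be chosen to depend only on $a$ and~$k$.

Since $\int_0^\ell\kappa\dx s=2\pi$ and $\kappa|\theta|\leq\frac12$, the integral has the sign of~$\theta$ and modulus at least $3\pi|\theta|$.
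The remaining terms have total modulus at most~$3$, and $3\pi B\geq2B+3$.
By the intermediate value theorem, we can choose $\theta\in[-B,B]$ with
\[
\Delta^{a,k}(\theta)=(y^{a,k-1})_n-(y^{a,k})_n.
\]
As $t^0=B+1-(y^{a,0})_n+O(\eps J)$, summation gives $t^k=k\ell+B+1-(y^{a,k})_n+O(\eps J)$.
Recall that $\dot s=1$ for $|s'|<B+1$.
At the time $T_k=k\ell$, the trajectory therefore satisfies $s'=(y^{a,k})_n+O(\eps J)$, and~$u$ is negligibly close to~$q^{a,k}$.
Since $F_k$ is Lipschitz, its image under~$\Phi$ obeys
\begin{equation}
|x(T_k,z)-F_k(z)|\lesssim2^j\eps\qquad\text{for all }z\in Q'\text{ that start on lap }j.
\label{eq:error}
\end{equation}

\paragraph{Gluing the laps}
Let $Z\subset\R^d\times\R$ be the union of the retained trajectories up to time~$T_K$, and let $U$ be its open $\delta/10$-neighborhood.
The function~$\widetilde\cR$ is defined and smooth on~$U$, because in the well zone all points of~$Z$ with $|s'|\geq B$ are negligibly close to a well of the level of their lap.
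By Lemmas~\ref{lem:assign} and~\ref{lem:wells}, $\Vert\nabla^i\widetilde\cR\Vert\lesssim\eps^{-i}$ on~$U$ for $i=0,1,2$.

We claim that $\widetilde\cR\circ\Phi^{-1}$ is single-valued on $\Phi(U)$.
For $|s'|<B+1$, this is~\eqref{eq:same}.
The rest of the way from lap~$j$ to lap $j+1$ is covered by two ranges of~$s$.
From $s'=B$ to the beginning of zone~III, the coordinate~$u_2$ is negligibly close to that of a well of level~$j$.
From the beginning of zone~III to $s'=-B$, the coordinate~$u_1$ is negligibly close to that of a well of level $j+1$.
Both descriptions remain valid within distance~$1$ of the junction, where $V=0$.
By Lemma~\ref{lem:wells}(a), two points of~$Z$ in these ranges that belong to different laps, and whose $s$-coordinates differ by at most $\delta/5$ modulo~$\ell$, have $u$-coordinates at distance more than $\delta/2$.
Thus different laps of~$U$ have disjoint images for $|s'|\geq B+1$, which proves the claim.

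The set $\Phi(U)$ contains a $c\delta$-neighborhood of $\Phi(Z)$.
Multiply $\widetilde\cR\circ\Phi^{-1}$ by a cutoff that is compactly supported in this neighborhood, equals~$1$ near $\Phi(Z)$, and has $i$th derivatives of size $O(\delta^{-i})$.
Extending by zero, we obtain $\cR\in C_c^\infty(\R^n)$ with $\Vert\nabla^2\cR\Vert\lesssim\eps^{-2}$, supported in a ball of radius $\lesssim1$.
By uniqueness, its gradient flow from $z\in Q'$ is the trajectory constructed above.

\paragraph{Error and budget}
Any trajectory is either constant or stays in the support of~$\cR$.
Thus $|x(T_k,z)-F_k(z)|\lesssim1+|z|$ for every~$z$, and the complement of~$Q'$ contributes $\lesssim\eps^2$ to the mean squared error.
Using the bounded densities, \ref{L1}, \eqref{eq:error} and $d\geq2$, we find
\[
\sum_{k=1}^K\E\,|x(T_k,z_k)-F_k(z_k)|^2\lesssim\eps^2+\sum_{j=0}^J2^{-jd}\,4^j\eps^2\lesssim\eps^2.
\]
Now add the data fidelity term $\frac\xi2|x-z|^2$ with $\xi\leq1$.
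We have $|x(t)-z|\leq t\sup|\nabla\cR|$, so by Gronwall's inequality the terminal states change by $O(\xi)$ for fixed~$J$, uniformly in~$z$.
The error bound thus persists for all sufficiently small~$\xi$.

Finally, $T_K\lesssim1$ and $L\lesssim\eps^{-2}$, so the budget is at most $CJ^C4^J$.
For large~$\Lambda$, choose the largest~$J$ for which this bound does not exceed~$\Lambda$.
Then $J=O(\log\Lambda)$ and $\eps^2\lesssim1/\Lambda$, which proves the theorem.
For bounded~$\Lambda$, take $\cR=0$ and enlarge~$C$.
\end{proof}

\section{Conclusion}
For denoising in a fixed dimension $n\geq3$, with Lipschitz posterior means and observations having bounded densities and exponential tails, the worst-case excess risk of shared gradient flow models decays like $1/\Lambda$ up to logarithms.
The slow rate already occurs for two Gaussian noise levels and a log-concave image distribution for which separate regularizers converge exponentially fast.
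Within the budget, learned data fidelity terms cannot improve this rate, while separate stopping times suffice to attain it.
We have not determined the exact logarithmic factor, the optimal rate for $n=2$, or the dependence of the constants on the dimension.
It also remains open which rate can be achieved by convolutional regularizers.

\end{document}
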